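# Existence of approximate solutions of vector optimization problems with variable order structure based on $m$-point tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a variable order structure, even a finite set can fail to have approximate solutions. We ask which accuracy can be guaranteed for all subsets of the unit ball if every set of at most $m$ points has an exact weak solution. The image space has dimension $n+1$. The ordering sets are closed and pointed, have the origin on their boundary, and are stable under addition of a fixed norm cone. For minimal and nondominated elements the answer is exactly a packing constant, of order $m^{-1/n}$ for finite $n$. For minimizers it is of order $1/m$ in every dimension. Our main result is that, for $2\le n<\infty$, convex cones do not improve the exponent for minimal and nondominated elements. The answer remains $m^{-1/n-o(1)}$, even if each ordering cone is the sum of the fixed cone and one continuously varying ray.

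**Key Words:** Vector optimization, variable order structure, approximate solution, domination cycle, Helly-type theorem.

**Mathematics subject classifications:** 90C29, 90C59, 52A35, 52C10.

## 1 Introduction

In a variable order structure every point of the image space carries its own ordering set. Comparing two points by the set of the competitor gives the nondominated elements of Yu [16]. Using the set of the candidate gives minimal elements, and using the set of any feasible point gives minimizers; see [3, 6]. Soleimani and Tammer [15] characterized approximate versions of the three concepts by scalarization, for ordering sets which need not be convex or conic. Further variational principles and optimality conditions are given in [1, 2, 5]. For a fixed proper solid convex cone, nonempty bounded sets always have approximate solutions. For a variable order this fails, because domination can run in cycles. Results such as [15, Theorem 6.6] and [5, Theorem 3.1] start from an approximate solution which is assumed to be given.

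We ask how much follows from consistency on small sets. Suppose that every set of at most $m$ points has an exact weak solution. For which $\epsilon$ must every subset of the unit ball have an $\epsilon k^0$-solution of the same kind? We consider closed pointed ordering sets, with the origin on the boundary, which are stable under addition of a fixed norm cone. In finite dimension $n+1$, the infimum of these $\epsilon$ behaves as follows.

| | general ordering sets | convex cones |
|---|---|---|
| minimal or nondominated | order $m^{-1/n}$ | $m^{-1/n-o(1)}$ if $n\ge2$ |
| minimizers | order $1/m$ | $0$ if $m\ge 2n+4$ |

The closest earlier work known to us concerns revealed preference, where the ordering sets are half-spaces. Rose [13] showed that with two goods it suffices to exclude cycles of length two, and Gale [7] showed that with three goods it does not. By Shafer [14] and Peters and Wakker [11], the shortest cycle can then be arbitrarily long. The papers [8, 14] relate cycles to the asymmetry of the Slutsky matrix of a smooth demand function. We know of no earlier bounds for the quantities in the table.

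The main work is the upper right entry. If a point dominates another one by a cone, it also dominates the whole ray through that point. In a long cycle without shortcuts, each such ray has to avoid all remaining points. A similar requirement changes the exponent in the minimal distance problem. If each of a set of points in the unit square lies on a line at distance at least $\epsilon$ from the other points, their maximal number is $\epsilon^{-3/2+o(1)}$ instead of $\epsilon^{-2}$ [4, 12]. We show that no such saving occurs for domination cycles. The construction uses affine copies of itself, an idea which Logunov and Zakharov [9] used for the minimal distance problem.

## 2 Preliminaries

Let $X$ be a real normed space of dimension $n$, where $1\le n\le\infty$, with closed unit ball $U$. We put
$$Y=X\times\mathbb R,\qquad k^0=(0,1),\qquad B=\{(v,z)\mid z\ge\|v\|\},\qquad Q=U\times[-1,1].$$
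Thus $Q$ is the unit ball of $Y$ for the maximum norm of the product. We write $y=(v(y),z(y))$ and call $z(y)$ the height of $y$. A set $D\subseteq Y$ is pointed if $D\cap(-D)\subseteq\{0\}$. If $d\notin-B$, then $B+[0,\infty)d$ is a closed pointed convex cone.

We will use the packing constants
$$\pi_l=\sup\Big\{\min_{i\ne j}\|v_i-v_j\|\ \Big|\ v_1,\dots,v_l\in U\Big\}.$$
For finite $n$, the usual comparison of volumes gives
$$m^{-1/n}\le\pi_{m+1}\le4m^{-1/n}.\tag{1}$$
For $n=\infty$, Riesz's lemma gives $\pi_{m+1}\ge1$.

## 3 Approximate solutions and $m$-point tests

**Assumption (A1).** For every $y\in Y$, the value $C(y)$ of the map $C:Y\rightrightarrows Y$ is closed and pointed, $0\in\partial C(y)$, and $C(y)+B\subseteq C(y)$.

**Assumption (A2).** Assumption (A1) holds and every $C(y)$ is a convex cone.

The condition involving $B$ is a uniform version of conditions in [15, Theorems 4.3 and 6.6]. It implies
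$$B\subseteq C(y),\qquad \operatorname{int}C(y)+B\subseteq\operatorname{int}C(y),\qquad C(y)+\operatorname{int}B\subseteq\operatorname{int}C(y).$$
We use these inclusions without further comment. The following concepts are taken from [15].

**Definition 3.1.** *Let (A1) hold, $\epsilon\ge0$ and $\bar y\in\Omega\subseteq Y$.*

1. *$\bar y$ is weakly $\epsilon k^0$-nondominated if $\bar y-\epsilon k^0-y\notin\operatorname{int}C(y)$ for all $y\in\Omega$.*
2. *$\bar y$ is weakly $\epsilon k^0$-minimal if $\bar y-\epsilon k^0-y\notin\operatorname{int}C(\bar y)$ for all $y\in\Omega$.*
3. *$\bar y$ is a weak $\epsilon k^0$-minimizer if $\bar y-\epsilon k^0-y\notin\operatorname{int}C(u)$ for all $y,u\in\Omega$.*

We call these points weak $\epsilon k^0$-solutions of type N, M and MZ, and we omit $\epsilon k^0$ if $\epsilon=0$. Replacing $\operatorname{int}C(\cdot)$ by $C(\cdot)\setminus\{0\}$ gives the $\epsilon k^0$-solutions. A weak $\epsilon k^0$-solution is an $\epsilon'k^0$-solution for every $\epsilon'>\epsilon$. Hence the infima below do not change if we ask for $\epsilon k^0$-solutions of $\Omega$.

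**Definition 3.2.** *Let $T\in\{\mathrm N,\mathrm M,\mathrm{MZ}\}$.*

1. *$C$ passes the $m$-point test of type $T$ if every nonempty subset of $Y$ with at most $m$ points has a weak solution of type $T$.*
2. *$e_m^T$ is the infimum of all $\epsilon$ such that, whenever $C$ satisfies (A1) and passes this test, every nonempty $\Omega\subseteq Q$ has a weak $\epsilon k^0$-solution of type $T$.*
3. *$c_m^T$ is the same infimum with (A2) in place of (A1).*

Clearly $c_m^T\le e_m^T$. We write $p\to q$ if $q-p\in\operatorname{int}C(p)$, and note that $p\to p$ never holds. A *cycle* of length $l$ is a sequence $p_1\to\dots\to p_l\to p_1$, with indices read modulo $l$. It has *margin* $\epsilon>0$ if $p_{i+1}-p_i-\epsilon k^0\in C(p_i)$ for all $i$.

**Lemma 3.3.** *Let (A1) hold.*

1. *$C$ passes the $m$-point test of type N if and only if it has no cycle of length at most $m$. This holds if and only if $y\mapsto C(-y)$ passes the test of type M.*
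2. *If $C$ has no cycle of length at most $m$, but has a cycle in $Q$ with margin $\epsilon$, then $e_m^{\mathrm N},e_m^{\mathrm M}\ge\epsilon$. Under (A2), also $c_m^{\mathrm N},c_m^{\mathrm M}\ge\epsilon$.*
3. *A shortest cycle contains no point $q$ with $C(q)=B$.*

*Proof.*

1. A finite set $\Omega$ has no weakly nondominated element exactly when each of its points has a predecessor in $\Omega$. The set $-\Omega$ has no weakly minimal element for $C(-\,\cdot)$ exactly when each point of $\Omega$ has a successor in $\Omega$. Either property yields a cycle in $\Omega$, and the point set of a cycle has both.
2. Let $\epsilon'<\epsilon$. The set $\{p_i\}$ has no weakly $\epsilon'k^0$-nondominated element for $C$, and $\{-p_i\}$ has no weakly $\epsilon'k^0$-minimal element for $C(-\,\cdot)$.
3. If $p\to q\to r$ and $C(q)=B$, then $p\to r$. □

**Example 3.4.** Let $X$ be the Euclidean plane and $p_i=(v_i,0)$, where $v_1,v_2,v_3$ form an equilateral triangle on the unit circle. Put $C(p_i)=B+[0,\infty)(p_{i+1}-p_i-\frac32k^0)$, and $C(y)=B$ elsewhere. For $s\ge0$,
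$$\|v_{i-1}-v_i-s(v_{i+1}-v_i)\|=\sqrt{3(s^2-s+1)}\ge\tfrac32s,$$
so $p_i\not\to p_{i-1}$. Thus every pair of points has a weakly nondominated element. The triangle has no weakly $\epsilon k^0$-nondominated element for any $\epsilon<3/2$.

## 4 Minimal and nondominated elements for general ordering sets

For general ordering sets the answer can be given exactly. The covering in the first part of the proof is an approximate Pareto set in the spirit of Papadimitriou and Yannakakis [10].

**Theorem 4.1.** *For every $X$ and every $m\ge1$, we have $e_m^{\mathrm N}=e_m^{\mathrm M}=\pi_{m+1}$.*

*Proof.* Let $\epsilon>\epsilon'>\pi_{m+1}$ and $\emptyset\ne\Omega_0=\Omega\subseteq Q$. As long as $\Omega_{i-1}\neq\emptyset$, choose $a_i\in\Omega_{i-1}$ with $z(a_i)\le\inf z(\Omega_{i-1})+\epsilon-\epsilon'$, and put $\Omega_i=\Omega_{i-1}\setminus(a_i-\epsilon k^0+B)$. For $j>i$ we have
$$\|v(a_j)-v(a_i)\|>z(a_j)-z(a_i)+\epsilon\ge\epsilon'.$$
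Hence the process stops after $l\le m$ choices, and
$$\Omega\subseteq\bigcup_{i=1}^l(a_i-\epsilon k^0+B).\tag{2}$$

Suppose that no $a_i$ is weakly $\epsilon k^0$-nondominated. Choose $y_i\in\Omega$ with $a_i-\epsilon k^0\in y_i+\operatorname{int}C(y_i)$. By (2), the sets $y_i+\operatorname{int}C(y_i)$ cover $\Omega$. So $\{y_1,\dots,y_l\}$ violates the test of type N.

Suppose that no $a_i$ is weakly $\epsilon k^0$-minimal. For each $i$, choose $y_i\in\Omega$ with $a_i-\epsilon k^0-y_i\in\operatorname{int}C(a_i)$, and then $j$ with $y_i\in a_j-\epsilon k^0+B$. We get $a_i-a_j\in\operatorname{int}C(a_i)$. So $\{a_1,\dots,a_l\}$ violates the test of type M. This proves both upper bounds.

Now let $0<\epsilon<\pi_{m+1}$, and choose $v_1,\dots,v_{m+1}\in U$ with mutual distances greater than $\epsilon$. Put $p_i=(v_i,0)$ and $h_i=v_{i+1}-v_i$, with cyclic indices. Let $C(p_i)$ be the epigraph of
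$$\varphi_i(v)=\min\{\|v\|,\ \|v-h_i\|-\epsilon\},$$
and let $C(y)=B$ elsewhere. The function $\varphi_i$ is 1-Lipschitz and $\varphi_i(0)=0$. Since $\|h_i\|>\epsilon$, the triangle inequality gives $\varphi_i(v)+\varphi_i(-v)>0$ for $v\ne0$. Thus (A1) holds.

The points $p_i$ form a cycle with margin $\epsilon$. For $j\ne i+1$ we have $\varphi_i(v_j-v_i)\ge0$, so $p_i\not\to p_j$. Lemma 3.3 gives the lower bounds. □

In particular, for $n=\infty$ these numbers do not tend to zero.

## 5 Minimizers

A minimizer may be compared by means of the ordering set of a third point. Cycles can therefore be translated, and this removes the dependence on the dimension. We put $K=\bigcup_{u\in Y}\operatorname{int}C(u)$. All sums below have at least one term.

**Lemma 5.1.** *Let (A1) hold.*

1. *If no sum of at most $m$ elements of $K$ is zero, then $C$ passes the $m$-point test of type MZ.*
2. *If $C$ passes this test and $2l\le m$, then no sum of $l$ elements of $K$ lies in $-B$.*

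*Proof.*

1. In a finite set without a weak minimizer, each point $\bar y$ has a point $y$ with $\bar y-y\in K$. Following these choices until a point repeats gives a zero sum.
2. Otherwise, since $K+B\subseteq K$, there are $d_i\in\operatorname{int}C(u_i)$ with $d_1+\dots+d_l=0$. Choose $s$ with $u_i+sk^0\in\operatorname{int}B$ for all $i$, and put $p_i=-sk^0+d_1+\dots+d_i$. Then $p_0=p_l$, and both $p_i-p_{i-1}$ and $u_i-p_l$ lie in $\operatorname{int}C(u_i)$. So $\{p_1,\dots,p_l,u_1,\dots,u_l\}$ has no weak minimizer. □

**Theorem 5.2.**

1. *For every $X$ and every $m\ge2$, we have $\dfrac1{2m}\le e_m^{\mathrm{MZ}}\le\dfrac2{\lfloor m/2\rfloor}$.*
2. *If $n<\infty$ and $m\ge2n+4$, then $c_m^{\mathrm{MZ}}=0$.*

*Proof.* Suppose that $C$ passes the test and that a nonempty $\Omega\subseteq Q$ has no weak $\epsilon k^0$-minimizer, where $\epsilon>0$. Then there is a sequence $(y_i)$ in $\Omega$ with $d_i=y_i-y_{i+1}-\epsilon k^0\in K$.

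1. Let $l=\lfloor m/2\rfloor$. Lemma 5.1, applied to $d_i+\dots+d_{i+l-1}$, gives $z(y_i)-z(y_{i+l})>l\epsilon-2$ for all $i$. The heights are bounded, so $\epsilon\le2/l$.

   For the lower bound, let $\|h\|=1$ and $0<\alpha<1/(2m)$. Put $d'=(h,-\alpha)$ and $d''=(-(1+1/m)h,-\alpha)$, and consider the constant map with value $D=B\cup(d'+B)\cup(d''+B)$. For nonnegative integers $a,b$ with $1\le a+b\le m$,
   $$|a-b(1+1/m)|\ge\frac{a+b}{2m}.$$
   Indeed, the left side is at least $b/m$ if $a\le b$, and at least $1-b/m\ge a/m$ otherwise. Hence $ad'+bd''\notin-B$. A sum of at most $m$ elements of $D$ therefore vanishes only if all its terms vanish. This gives (A1) and, by Lemma 5.1, the test.

   Let $\Omega'=\{(jh/m,0)\mid j\in\mathbb Z,\ |j|\le m\}$. Each $\bar y\in\Omega'$ has a $y\in\Omega'$ with $\bar y-\alpha k^0-y\in\{d',d''\}$. Thus $e_m^{\mathrm{MZ}}\ge\alpha$.

2. For large $l$ we have $d_1+\dots+d_l\in-B$, and so $0\in\operatorname{conv}K$. Under (A2), $K$ is closed under positive multiples. By Carathéodory's theorem, a sum of at most $n+2$ elements of $K$ is zero. This contradicts Lemma 5.1. □

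## 6 Minimal and nondominated elements for convex cones

With the help of three lemmas, we construct a closed path in $\mathbb R^3$ whose translates will form the required cycle. We call the coordinates $(x,w,z)$ *abscissa*, *offset* and *height*.

Let $\epsilon>0$. A *step* is a pair $(p,q)$ with $x(p)\ne x(q)$. Its *ray* starts at $p$ and passes through $q-(0,0,\epsilon)$. We write the ray as $(x,\omega(x),\rho(x))$. The *slope* of the step is $\rho'$. Its *rise* is $\rho'$ if it goes to the right, and $-\rho'$ if it goes to the left.

A point $r$ is *ahead* if $x(r)$ is the abscissa of a point of the ray. The step *undercuts* $r$ if $r\ne q$, $r$ is ahead, and $z(r)>\rho(x(r))$. Undercut points are the potential shortcuts. They will be harmless when the ray passes them at a sufficiently different offset.

A *station* is a finite set of points with a common offset and distinct abscissae. Its *chord slopes* are the quotients $\Delta z/\Delta x$ for pairs of its points. It is *$\delta$-separated* if its abscissae differ by at least $\delta$. Distances from the graph of a function of $x$ are measured in height.

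The first lemma moves a whole station by one step.

**Lemma 6.1.** *Let $S$ be a $\delta$-separated station, and let $V$ be a $\delta$-separated set of $|S|$ numbers to the right of $S$. Let $f$ be the least distance between an abscissa of $S$ and a number in $V$, and let the greatest such distance be at most $2f$. Let $\ell$ be affine with slope $\sigma$, and let $\eta>0$. Suppose that $S$ is within $\eta f$ of $\ell$, that its chord slopes are at most $\sigma-2\eta$, and that $\epsilon\le\eta\delta^2/(4f)$.*

*Then there is a station $S'$, with abscissae $V$ and any prescribed offset, such that the steps matching $S$ to $S'$ in reverse order of abscissae have the following properties.*

1. *They undercut no point of $S\cup S'$.*
2. *Their slopes and the chord slopes of $S'$ lie in $[\sigma-\eta,\sigma+\eta]$.*
3. *The leftmost point of $S'$ lies $\epsilon$ above $\ell$.*

*The heights of $S'$ depend continuously on $\ell$ and on the heights of $S$.*

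*Proof.* After subtracting $\ell$ from the heights, we may assume $\ell=0$. Let $S$ have abscissae $u_1>u_2>\cdots$ and heights $h_1,h_2,\dots$. Let $V=\{v_1<v_2<\cdots\}$.

Let $\rho_1$ be the line through $(u_1,h_1)$ and $(v_1,0)$, so that $|\rho_1'|\le\eta$. Let $\rho_{a+1}$ be the line through $(u_{a+1},h_{a+1})$ which meets $\rho_a$ over $(v_a+v_{a+1})/2$. Suppose that $|\rho_a'|\le\eta$ and $\rho_a(v_1)\ge0$. The assumption on chord slopes gives $h_{a+1}-\rho_a(u_{a+1})\ge\eta\delta$, and hence
$$\rho_a'-\rho_{a+1}'\ge\frac{\eta\delta}{2f}.\tag{3}$$
It follows that $\rho_{a+1}(v_1)\ge0$. Since $h_{a+1}\le\eta f$, we get $\rho_{a+1}'\ge-\eta$. By induction, all slopes lie in $[-\eta,\eta]$ and (3) always holds.

By (3), the difference $\rho_{a+1}(v_c)-\rho_a(v_c)$ is at least $\epsilon$ for $c\le a$, and at most $-\epsilon$ for $c>a$. So $\rho_b(v_a)\ge\rho_a(v_a)+\epsilon$ whenever $b\ne a$. Give $S'$ the heights $\rho_a(v_a)+\epsilon$. Then no point of $S'$ is undercut, and $S'$ lies on the graph of the $\eta$-Lipschitz function $\epsilon+\min_b\rho_b$. No point of $S$ is undercut, because its chord slopes are smaller than all $\rho_a'$. Continuity is clear from the construction. □

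The mirror image of Lemma 6.1 moves a station to the left. It requires chord slopes of at least $\sigma+2\eta$.

Fix an even integer $R\ge10^{10}$. For integers $L\ge0$ put
$$\beta=10^{-3},\qquad\mu=10^{-4}R^{-2},\qquad\lambda=10^{-8}R^{-2},$$
$$\delta_L=R^{-L-3},\qquad V_L=\{0,\delta_L,\dots,(R^L-1)\delta_L\}\subseteq[0,R^{-3}).$$
Define affine functions by
$$\ell_1(x)=30Rx,\qquad\ell_{t+1}(x)=\ell_t(x)+1-10(x-t)\quad(1\le t\le R).\tag{4}$$
Their slopes $\sigma_t$ lie in $[20R,30R]$, and $H:=\ell_{R+1}(R+1)=25R^2+26R$. The concave function $\Gamma=\min_t\ell_t$ equals $\ell_t$ on $[t,t+\beta]$ and equals $\ell_1$ on $[0,\beta]$.

An *entrance of level $L$* is a station with abscissae $V_L$, offset $0$, and nonincreasing heights in $[-0.01,0.01]$.

The next lemma is the core of the construction. A steep ray leaves all other points below it very quickly, but a path cannot keep rising steeply. So after each short climb, the path returns to the graph of $\Gamma$ along an almost tangent ray and at a different offset. Each climb is a small mirrored copy of the construction of the previous level.

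**Lemma 6.2.** *Let $L\ge0$ and $0<\epsilon\le\mu^LR^{-11}$, and let $S$ be an entrance of level $L$. Then there are $R^L$ paths, one from each point of $S$ and each with at least $R^L$ steps, with the following properties.*

1. *All their points have distinct abscissae in $V_L\cup[1,R+2]$, offsets in $[0,11]$ and heights in $[-1,26R^2]$.*
2. *The end points form a station $E$, called the exit, with abscissae $R+1+V_L$, offset $0$, heights in $[H,H+1]$ and chord slopes at least $19R$. All other points lie to the left of $E$ and have height at most $H$. The paths match $S$ to $E$ in reverse order.*
3. *Every step has rise at least $19R$ and satisfies $|\rho'|+|\omega'|\le10^{4L}R^3$.*
4. *If a step undercuts a point $r$ of the paths, then for some integer $i$ with $0\le i<L$,*
$$z(r)-\rho(x(r))\le2\mu^i,\qquad|w(r)-\omega(x(r))-10\mu^i|\le2\mu^i.\tag{5}$$
5. *The abscissae and offsets do not depend on $S$, and the heights depend continuously on $S$.*

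*Proof.* For $L=0$ we take a single step to $(R+1,0,H)$. Let $L\ge1$, and assume the lemma for $L-1$. Put $\delta=\lambda\delta_{L-1}$. Then $R^{-L-5}\le\delta\le\delta_L$ and $\epsilon\le\delta^2/R$. This gives the condition on $\epsilon$ in both applications of Lemma 6.1 below.

*Construction.* For $1\le t,g\le R$ put
$$\xi_{tg}=t+\frac{g\beta}R,\qquad\zeta_{tg}=\ell_{t+1}(\xi_{tg})-\frac{2g\beta}R,\qquad I_{tg}=[\xi_{tg}-2R\lambda,\ \xi_{tg}],$$
$$\Phi_{tg}(x,w,z)=(\xi_{tg}-\lambda x,\ 10+\mu w,\ \zeta_{tg}+\mu z).$$
The intervals $I_{tg}$ lie in $[t,t+\beta]$ and have mutual distances at least $\beta/(2R)$. We construct stations $S_0,\dots,S_R$ with the following property.

(∗) *$S_t$ has $R^L$ points, is $\delta$-separated, and has abscissae in $[t,t+\beta]$ and offset $0$ or $10$. It is within $0.02$ of $\ell_{t+1}$, and its chord slopes are at most $\sigma_{t+1}-1$.*

The station $S_0=S$ satisfies (∗). Given $S_{t-1}$, we carry out the following operations.

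(a) Apply Lemma 6.1 to $S_{t-1}$, with $\ell=\ell_t$ and $\eta=0.1$, to obtain a station $F_t$ with offset $0$. For $t\le R$, we prescribe that $F_t$ consists of parts $F_{tg}$, $1\le g\le R$, with abscissae $\xi_{tg}-\lambda(\frac12+V_{L-1})$. For $t=R+1$, we prescribe the abscissae $R+1+V_L$, put $E=F_{R+1}$, and stop. In both cases $|f-1|\le\beta$, so (∗) gives the hypotheses. The station $F_t$ is within $0.001$ of $\ell_t$.

(b) Apply Lemma 6.1 to each $F_{tg}$ to obtain a station $J_{tg}$ with abscissae $\xi_{tg}-\lambda V_{L-1}$ and offset $10$. Let $\ell$ pass through the rightmost point of $F_{tg}$ and have the value $\zeta_{tg}$ at the leftmost new abscissa. Take $\eta=\sigma/3$, where $\sigma$ is the slope of $\ell$.

Here $\lambda/3\le f\le\lambda/2$. By (4), the height difference of the two points defining $\ell$ lies in $[0.98,1.01]$, so $1/\lambda\le\sigma\le4/\lambda$. The chord slopes of $F_{tg}$ lie in $(0,31R]$ and hence are at most $\sigma/3$. The distance of $F_{tg}$ from $\ell$ is at most $\sigma\lambda R^{-3}\le\eta f$. So the lemma applies. The station $J_{tg}$ has positive chord slopes and heights within $6R^{-3}\le\mu/100$ of $\zeta_{tg}$.

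(c) By (b), $\Phi_{tg}^{-1}(J_{tg})$ is an entrance of level $L-1$. Apply the induction hypothesis with $\epsilon/\mu$, and let $G_{tg}$ be the image of the resulting paths under $\Phi_{tg}$. This map carries their rays to rays for the parameter $\epsilon$. Let $S_t$ be the union of the exits of $G_{t1},\dots,G_{tR}$.

We check (∗) for $S_t$. The abscissae of $G_{tg}$ lie in $I_{tg}$, and its exit is $\delta$-separated with offset $10$. The height of $\Phi_{tg}(x,w,z)$ above $\ell_{t+1}$ is
$$-\frac{2g\beta}R+\mu z+\sigma_{t+1}\lambda x.\tag{6}$$
On $G_{tg}$ this has modulus at most $0.003$. Chord slopes within one exit are negative. Over all the exits, the sum of the last two terms in (6) varies by at most $2\mu$. So from exit $g$ to exit $g'>g$, the quantity (6) drops by at least $2(g'-g)\beta/R-2\mu$. This exceeds the increase of the abscissa, which is at most $(g'-g)\beta/R+\lambda$. Hence (∗) holds.

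*Parts 1, 2, 3 and 5.* Each path runs through $R$ copies, so it has at least $R^L$ steps. The abscissae of $F_{tg}$ differ from those of $G_{tg}$ by part 1 for level $L-1$. All points satisfy
$$-0.02\le z-\Gamma(x)\le1.02.\tag{7}$$
Together with (a), this gives the assertions on heights and on $E$. The offsets in the copies lie in $[10,11]$.

Operations (b) and (c) both reverse order, so $F_t$ is matched to $S_t$ in the same order. Operation (a) reverses order and occurs $R+1$ times, which is odd. Steps of kind (a) have rise at least $19R$ and $|\omega'|\le11$. Steps of kind (b) have rise at least $2/(3\lambda)$. For both kinds, $|\rho'|+|\omega'|\le36/\lambda\le R^3$. The map $\Phi_{tg}$ multiplies the rise, $|\rho'|$ and $|\omega'|$ by $\mu/\lambda=10^4$. Finally, every operation is continuous in the heights.

*Part 4 for steps of kinds (b) and (c).* Such a step starts at a point $p$ over some $I_{tg}$ and has rise at least $10^5R$. If $r$ is not over $I_{tg}$, then $\Delta=|x(r)-x(p)|\ge\beta/(2R)$. By (7),
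$$z(r)-z(p)\le2+30R\Delta\le10^5R\Delta,$$
so $r$ is not undercut.

The points over $I_{tg}$ are those of $F_{tg}$ and $G_{tg}$. A step of kind (b) undercuts no point of $F_{tg}\cup J_{tg}$, and the remaining points of $G_{tg}$ are not ahead. A step of $G_{tg}$ starts higher than all of $F_{tg}$ and rises. It can therefore undercut only points of $G_{tg}$. For these, (5) follows from the induction hypothesis, with $i$ increased by one.

*Part 4 for a step from $S_{t-1}$ to $F_t$.* Along its ray,
$$|\rho(x)-\ell_t(x)|\le0.02+0.1(x-t+1).\tag{8}$$
The step undercuts no point of $S_{t-1}\cup F_t$. Any other point $r$ ahead falls under one of four cases.

- If $r\in F_{t-1}$, it lies at least $0.98$ below $\ell_t$, and so below the ray.
- If $r$ is a point of $G_{t-1,g}$ outside the exit, let $r'$ be the rightmost point of that exit. Then $r'\in S_{t-1}$ is ahead and is not undercut. The point $r$ lies to the right of $r'$ and is not higher. Since $\rho$ increases, $r$ is not undercut.
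- If $x(r)\in[t+j,t+j+\beta]$ with $j\ge1$, then (4) and (7) give $z(r)\le\ell_t(x(r))-9j+1.02$. By (8), $r$ is not undercut.
- If $r\in G_{tg}$, then (7) and (8) give $z(r)-\rho(x(r))\le2$. Moreover, $w(r)\in[10,11]$ and $|\omega(x(r))|\le11\beta$. So (5) holds with $i=0$. □

Next we join these paths into a single closed path.

**Lemma 6.3.** *Let $L\ge1$ and $\epsilon=\mu^LR^{-11}$. There is a closed path $P$ through at least $R^{2L}$ points, with distinct abscissae, such that the following hold.*

1. *All points satisfy $|x|\le30R$ and $|w|,|z|\le R^5$. All steps satisfy $|\rho'|+|\omega'|\le10^{4L}R^6$.*
2. *If a step undercuts a point $r$ of $P$, then either (5) holds for some $0\le i<L$, or*
$$z(r)-\rho(x(r))\le28R^2,\qquad|w(r)-\omega(x(r))|\ge R^3.\tag{9}$$
3. *There is a step $(p^*,q^*)$ which undercuts no point of $P$.*

*Proof.* Take any entrance $S$ of level $L$ and the paths of Lemma 6.2. Let $p^*$ be the rightmost point of $E$, and put $V'=V_L\setminus\{0\}$. We use Lemma 6.1 or its mirror image three times, with $\eta=1$ and $\delta=\delta_L$. The condition on $\epsilon$ holds because $\epsilon\le\delta_L^2R^{-5}$ and $f\le32R$.

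First, move $E\setminus\{p^*\}$ to a station $Z_1$ with abscissae $-30R+1+V'$ and offset $0$, using $\ell\equiv H+1$. The heights of $Z_1$ are within $2R^{-3}$ of $H+1$, and its chord slopes lie in $[-1,1]$.

Second, move $Z_1$ to a station $Z_2'$ with abscissae $-30R+V'$ and offset $R^5$, using the line of slope $-2R$ through $(-30R+1,H+1)$. Add a point $q^*$ with abscissa $-30R$ and offset $R^5$, higher by $\frac32R\delta_L$ than the leftmost point of $Z_2'$. Add also the step $(p^*,q^*)$. The station $Z_2=Z_2'\cup\{q^*\}$ has heights within $1$ of $H+1+2R$ and chord slopes at most $-\frac32R$.

Third, move $Z_2$ to a station $S'$ with abscissae $V_L$ and offset $0$, using the line through $(-30R,H+1+2R)$ and $(0,0)$. This line has slope in $[-R,-R/2]$. So $S'$ has decreasing heights in $[-2R^{-2},\epsilon]$ and is an entrance.

The height vectors of entrances form a compact convex set, and $S\mapsto S'$ is continuous. By Brouwer's fixed point theorem, we can choose $S$ with $S'=S$. Number its points from left to right. The first point is led through $p^*$ and $q^*$ to the last point. Following the four reversals of order, point $a\ge2$ is led to point $a-1$. So we obtain a single closed path, and part 1 is clear.

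It remains to examine the undercuts. The old steps cannot undercut $Z_1\cup Z_2$. Indeed, over a distance of at least $29R$ their rays gain a height of at least $19\cdot29R^2$. For the new steps, Lemma 6.1 leaves the following points to be checked.

- A ray from $E$ to $Z_1$ has height at least $H$ between these stations. So it can undercut only points of $Z_2$. Its offset is $0$, and (9) holds.
- A ray from $Z_1$ to $Z_2'$ passes at most $\epsilon$ below the leftmost point of $Z_2'$ and has rise at least $2R-1$. So it does not undercut $q^*$.
- The step $(p^*,q^*)$ starts at the highest old point and has rise in $(0,1)$. Over $Z_1$ its ray is higher than $H+2$. At distance $s\ge\delta_L$ to the right of $q^*$, its height is at least $z(q^*)-\epsilon-s\ge z(q^*)-\frac32Rs$. So it undercuts no point.
- A ray from $Z_2$ to $S$ has slope at least $-R-1$, so over $Z_1$ it is higher than $H+2$. For $1\le x\le R+2$ it satisfies $\rho(x)\ge-2R^2$ and $\omega(x)\le-R^3$. So (9) holds for the old points outside $S$. □

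We can now prove the main result.

**Theorem 6.4.** *Let $2\le n<\infty$ and $T\in\{\mathrm N,\mathrm M\}$. For all sufficiently large $m$, depending on $X$,*
$$m^{-1/n}\exp\big(-25\sqrt{\log m}\big)\le c_m^T\le4m^{-1/n}.$$
*The lower bound holds already for finite sets $\Omega$ and for maps $C(y)=B+[0,\infty)\gamma(y)$ with a continuous $\gamma:Y\to Y\setminus(-B)$.*

*Proof.* The upper bound follows from Theorem 4.1 and (1). For the lower bound, choose linear coordinates $v=(x,w)\in\mathbb R\times\mathbb R^{n-1}$ on $X$, and a constant $\kappa$, with $2\|v\|_1\le\|v\|\le\kappa\|v\|_1$. Put $B_1=\{(v,z)\mid z\ge\|v\|_1\}$, so that $B\setminus\{0\}\subseteq\operatorname{int}B_1$. Let $R\ge n$, and place the path $P$ of Lemma 6.3 in $Y$, with its offset as the first coordinate of $w$.

*Translates.* Put
$$\Lambda=\Big\{20\sum_{i=0}^{L-1}a_i\mu^i\ \Big|\ a_i\in\mathbb Z,\ 0\le a_i<\frac1{40\mu}\Big\}.$$
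Since $1/\mu$ is an integer, $\Lambda$ consists of $(250R^2)^L$ numbers in $[0,10^4R^2]$, with mutual distances at least $20\mu^{L-1}$. Moreover,
$$\Lambda\subseteq20\mu^i\mathbb Z+[0,\mu^i]\qquad(0\le i<L).\tag{10}$$
Translate $P$ by all vectors $(0,b,0)$ with $b\in\Lambda^{n-1}$, and order the translates cyclically. In each translate, redirect the step $(p^*,q^*)$ to the point $q^*$ of the next translate. This gives one closed path $p_1,\dots,p_l$ with $l\ge R^{2nL}$ distinct points. All its steps satisfy $|\rho'|+\|\omega'\|_1\le10^{4L}R^6$.

We claim that, for every step $(p,q)$ and every point $r\ne q$ of this path which is ahead,
$$z(r)-\rho(x(r))\le\|w(r)-\omega(x(r))\|_1.\tag{11}$$
If $r$ is a translate of $q$, the left side is $\epsilon$ and the right side is at least $20\mu^{L-1}$. Otherwise, the left side is positive only if the corresponding step of $P$ undercuts the corresponding point. Such a step has not been redirected. In case (5), the right side is at least $7\mu^i$ by (10). In case (9), it is at least $R^3-10^4R^2$. This proves (11).

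Now multiply all abscissae by $10^{4L}R^6$, and then divide all coordinates by $\kappa10^{4L}R^8$. Inequality (11) is preserved. The points now lie in $Q$, all steps satisfy $|\rho'|+\|\omega'\|_1\le1$, and $\epsilon$ is replaced by
$$\epsilon^*=\kappa^{-1}10^{-8L}R^{-2L-19}.$$

*Absence of shortcuts.* Put $d_i=p_{i+1}-p_i-\epsilon^*k^0$ and $D_i=B_1+[0,\infty)d_i$. We claim that
$$p_j-p_i\notin\operatorname{int}D_i\qquad(j\ne i+1).\tag{12}$$
Suppose that $r=p_j$ violates (12). Then some point $a$ of the ray from $p_i$ satisfies
$$z(r)>z(a)+|x(r)-x(a)|+\|w(r)-w(a)\|_1.$$
The right side does not increase when $a$ moves along the ray so that $x(a)$ approaches $x(r)$. If $r$ is ahead, we may take $x(a)=x(r)$, which contradicts (11). Otherwise we may take $a=p_i$, and so $r-p_i\in\operatorname{int}B_1$.

Then $r\ne p_i$ and $r-p_{i-1}\in\operatorname{int}D_{i-1}$, so the same argument gives $r-p_{i-1}\in\operatorname{int}B_1$. Going backwards around the path, we arrive at $r-r\in\operatorname{int}B_1$, which is false. This proves (12).

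*The ordering map.* Put $d_i'=d_i+\frac12\epsilon^*k^0$ and $C_i=B+[0,\infty)d_i'$. The segment $[k^0,d_i']$ lies in $\operatorname{int}D_i$, and $0\notin\operatorname{int}D_i$ by (12). So the segment misses $-B$, and $C_i$ is a closed pointed convex cone. Since $C_i\setminus\{0\}\subseteq\operatorname{int}D_i$, we have $p_j-p_i\notin C_i$ for $j\notin\{i,i+1\}$. Choose disjoint open balls $O_i$ around $p_i$, so small that $(O_j-O_i)\cap C_i=\emptyset$ for these $j$.

Choose a continuous $\gamma$ with $\gamma(p_i)=d_i'$, with $\gamma(O_i)\subseteq[k^0,d_i']$, and with $\gamma=k^0$ outside the balls. Then $C(y)=B+[0,\infty)\gamma(y)$ satisfies (A2), and $p_1,\dots,p_l$ is a cycle with margin $\epsilon^*/2$.

By Lemma 3.3, a shortest cycle lies in the union of the balls. Since $C(y)\subseteq C_i$ on $O_i$, it can pass from $O_i$ only to $O_i$ or $O_{i+1}$. It cannot stay in one ball, because $C_i$ is a pointed convex cone. Hence it visits every ball and has length at least $l$. Lemma 3.3 now gives $c_m^T\ge\epsilon^*/2$ whenever $m<R^{2nL}$.

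*Choice of parameters.* Let $L=\lceil\sqrt{\log m}\,\rceil$, and let $R$ be the least even integer greater than $m^{1/(2nL)}$. Then $m<R^{2nL}$. For large $m$ we have $\max\{10^{10},n\}\le R\le2m^{1/(2nL)}$, and therefore
$$\frac{\epsilon^*}2\ge2^{-20}\kappa^{-1}(4\cdot10^8)^{-L}\exp\Big(-\frac{19}{2n}\sqrt{\log m}\Big)\,m^{-1/n}.$$
Since $\log(4\cdot10^8)+19/4<25$, the theorem follows. □

The numbers $c_m^T$ are nonincreasing in $m$, so the theorem can be read as a statement about the size of the test.

**Corollary 6.5.** *Let $2\le n<\infty$ and $T\in\{\mathrm N,\mathrm M\}$. As $\epsilon\to0$, the least $m$ with $c_m^T\le\epsilon$ is $\epsilon^{-n+o(1)}$.*

The assumption $n\ge2$ is necessary, by the following analogue of Rose's theorem [13]. Let $n=1$ and let (A2) hold. In a shortest cycle, $p_i\to p_j$ holds only for $j=i+1$. Hence no two of its points lie on a vertical line. Also, all other points on the same side of $p_i$ as $p_{i+1}$ lie strictly below the line through these two points. So the successor of a vertex of the upper convex hull is an adjacent vertex. The upper hull is a path, and therefore the cycle has length two. Thus the 2-point test implies all tests, and Theorem 4.1 gives $c_m^{\mathrm N}=c_m^{\mathrm M}=0$ for $m\ge2$.

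## 7 Conclusions

Under Assumption (A1), solvability on sets of at most $m$ points guarantees approximate minimizers with an error of order $1/m$ in every dimension. For minimal and nondominated elements, the optimal error bound is the packing constant $\pi_{m+1}$. For $2\le n<\infty$, convex cones remove the error for minimizers once $m\ge2n+4$, but they leave the exponent $1/n$ unchanged for the other two concepts. We have not determined the subpolynomial factor in Theorem 6.4. In particular, we do not know whether $m^{1/n}c_m^{\mathrm N}$ tends to zero.

## References

[1] T.Q. Bao, G. Eichfelder, B. Soleimani and Chr. Tammer, "Ekeland's variational principle for vector optimization with variable ordering structure", *J. Convex Anal.* 24 (2017) 393–415.

[2] T.Q. Bao, B.S. Mordukhovich, A. Soubeyran and Chr. Tammer, "Vector optimization with domination structures: variational principles and applications", arXiv:2102.08195 (2021).

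[3] G.Y. Chen, X. Huang and X. Yang, "Vector Optimization: Set-Valued and Variational Analysis", *Springer, Berlin* (2005).

[4] A. Cohen, C. Pohoata and D. Zakharov, "Lower bounds for incidences", arXiv:2409.07658 (2024).

[5] M. Durea, C. Günther, R. Strugariu and Chr. Tammer, "Necessary conditions for approximate solutions of vector and set optimization problems with variable domination structure", arXiv:2503.06681 (2025).

[6] G. Eichfelder, "Variable Ordering Structures in Vector Optimization", *Springer, Berlin* (2014).

[7] D. Gale, "A note on revealed preference", *Economica* 27 (1960) 348–354.

[8] D. Jerison and M. Jerison, "Approximately rational consumer demand and Ville cycles", *J. Econom. Theory* 56 (1992) 100–120.

[9] A. Logunov and D. Zakharov, "A fractal-like configuration of point-line pairs for the minimal distance problem", arXiv:2511.10509 (2025).

[10] C.H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources", *Proc. 41st IEEE Symposium on Foundations of Computer Science* (2000) 86–92.

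[11] H. Peters and P. Wakker, "Cycle-preserving extension of demand functions to new commodities", *J. Math. Econom.* 25 (1996) 281–290.

[12] C. Pohoata, "The sharp exponent for the minimal distance problem", arXiv:2607.20422 (2026).

[13] H. Rose, "Consistency of preference: the two-commodity case", *Rev. Econom. Stud.* 25 (1958) 124–125.

[14] W.J. Shafer, "Revealed preference cycles and the Slutsky matrix", *J. Econom. Theory* 16 (1977) 293–309.

[15] B. Soleimani and Chr. Tammer, "Scalarization of approximate solutions of vector optimization problem with variable order structure based on nonlinear scalarization", Report No. 03, *Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg* (2013).

[16] P.L. Yu, "Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives", *J. Optim. Theory Appl.* 14 (1974) 319–377.
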